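# ORIENTATION AND THE GEOMETRY OF SOLUTION MAPPINGS UNDER MOVING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levy and Rockafellar showed that, for a canonically perturbed nonlinear program with fully amenable constraint sets, the graph of the KKT multifunction is a B-differentiable Lipschitz manifold. In their theorem, the constraints that carry no multipliers must be independent of the parameters. We allow these constraints to move, assuming that they are $\mathcal C^2$ and satisfy the Mangasarian-Fromovitz condition. We prove that the conclusion holds at all points of the graph lying over a given feasible point if and only if the active gradients satisfy a determinant inequality near that point. The inequality is automatic for fixed constraints and is strictly weaker than the constant rank condition. A parallel characterization of the Lipschitz manifold property holds for prox-regular constraint sets under a constraint qualification. These results answer a question of Levy and Rockafellar about solution mappings without multipliers, whose graphs can fail to be Lipschitz manifolds even for a convex program with two variables and two constraints.

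**Key words:** Lipschitz manifold; proto-derivative; sensitivity analysis; nonlinear programming; topological degree

## 1. INTRODUCTION

Let $f_0$ and $F=(f_1,\dots,f_m)$ be of class $\mathcal C^2$ on $\mathbb R^d\times\mathbb R^n$, and let $K\subseteq\mathbb R^m$ be a closed convex cone. Let $Z\subseteq\mathbb R^d\times\mathbb R^n$ be a closed set, with slices $X(w)=\{x:(w,x)\in Z\}$. We consider the problem, parameterized by $(u,v,w)$,

$$\text{minimize } f_0(w,x)-\langle v,x\rangle \ \text{ over all } x\in X(w) \text{ with } F(w,x)+u\in K. \tag{1}$$

In terms of limiting normal cones, its Karush-Kuhn-Tucker (KKT) conditions read

$$y\in N_K\big(F(w,x)+u\big),\qquad v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y\in N_{X(w)}(x), \tag{2}$$

and they define the multifunction

$$S_{\rm KKT}:(u,v,w)\mapsto\{(x,y): (2)\text{ holds}\}. \tag{3}$$

Levy and Rockafellar [10, Theorem 3.12] treated the case where $X(w)$ is a fixed set $X$. They proved that if $X$ and $K$ are fully amenable, then $\operatorname{gph}S_{\rm KKT}$ is locally a B-differentiable Lipschitz manifold of dimension $m+n+d$. This means that a smooth change of coordinates turns it into the graph of a directionally differentiable Lipschitz mapping. Since $X$ is fixed, every constraint involving $w$ must have its own multiplier and its own canonical perturbation. They left open whether the Lipschitz manifold property survives the suppression of these elements, that is, whether it holds for $(v,w)\mapsto x$. That mapping is the case $m=0$ of (3).

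For fixed sets the hypotheses of [10] can now be relaxed considerably, through prox-regularity [16], [17] and parabolic regularity [14], and the manifold property has become a working tool in stability theory [2], [7]. The coordinates in this line of work come from Minty's parameterization [13] of a monotone graph.

Less is known for moving sets. Proto-differentiability under full amenability was proved in [11], and graphical derivatives for conic constraints were studied in [6]. Under the Mangasarian-Fromovitz constraint qualification and a regularity condition on the parameterization, stationary point sets are topological manifolds [9]; see also [8]. When the constant rank condition is added to the Mangasarian-Fromovitz condition, the projection onto $X(w)$ depends Lipschitz continuously on $w$ [18], so Minty's coordinates still work. Without constant rank, Lipschitz dependence of solutions can fail [19]. Such a failure, however, rules out only one system of coordinates. To our knowledge, it has not been determined when some system exists.

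We determine this here. Suppose $X(w)$ is given by $\mathcal C^2$ constraints $g_i(w,x)$ satisfying the Mangasarian-Fromovitz condition in $x$ at $\bar z=(\bar w,\bar x)$. Our criterion asks for a matrix $B\in\mathbb R^{(d+n)\times n}$, a sign $\epsilon=\pm1$ and a constant $c>0$ such that

$$\epsilon\,\det\big[\langle\nabla g_i(z),B\nabla_xg_j(z)\rangle\big]_{i,j\in J}\ \ge\ c\,\operatorname{vol}\nabla g_J(z)\,\operatorname{vol}\nabla_xg_J(z). \tag{4}$$

Here $z$ ranges over the points of $Z$ near $\bar z$, and $J$ indexes any maximal linearly independent subfamily of the full gradients of the constraints active at $z$. The symbol vol denotes the $|J|$-dimensional volume of the parallelepiped spanned by the indicated vectors. Empty determinants and volumes equal 1.

For fully amenable $K$, Theorem 3.4 shows that (4) is necessary and sufficient for the conclusion of [10] to hold at all points of the graph over $(\bar u,\bar w,\bar x)$. Like a constraint qualification, (4) does not involve the objective function. It holds trivially for fixed $X$, so the theorem of [10] is a special case.

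Section 2 characterizes the Lipschitz manifold property for prox-regular $Z$ under a constraint qualification, with $K$ arbitrary. At an individual point the criterion consists of an orientation inequality and a condition on a topological degree. When the normal vector in (2) is zero, the degree condition turns out to be automatic. Section 3 converts the orientation inequality into (4) and adds B-differentiability. Section 4 treats the mapping $(v,w)\mapsto x$, with one example in which no coordinates work and another in which Minty's fail but others succeed.

## 2. ORIENTATION AND LIPSCHITZ MANIFOLDS

**Definition 2.1** ([21], [10]). *A set $M\subseteq\mathbb R^l$ is locally a Lipschitz manifold of dimension $k$ around $\hat q\in M$ if there is a $\mathcal C^1$ diffeomorphism $\Phi$ from an open neighborhood $U$ of $\hat q$ onto an open subset of $\mathbb R^k\times\mathbb R^{l-k}$ such that $\Phi(M\cap U)$ is the graph of a Lipschitz mapping $H$ on an open subset of $\mathbb R^k$.*

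This is stronger than the existence of a bi-Lipschitz parameterization. It is preserved by products and by $\mathcal C^1$ diffeomorphisms. If $\Pi$ consists of the first $k$ rows of $\nabla\Phi(\hat q)$, the strict differentiability of $\Phi$ gives a constant $\kappa$ with

$$|q-q'|\le\kappa\,|\Pi(q-q')|\quad\text{for all } q,q'\in M\text{ near }\hat q. \tag{5}$$

For a matrix $D$ with $k$ columns, let $\operatorname{vol}D=\det(D^\top D)^{1/2}$. This is the norm of the vector of $k\times k$ minors of $D$. We need two elementary facts, the first of which comes from the Cauchy-Binet formula.

- **(V1)** For $\Pi$ with $k$ rows, $\det(\Pi D)$ is the inner product of the vectors of minors of $\Pi^\top$ and $D$. Hence, given $\varepsilon>0$, we have $|\det(\Pi'D)-\det(\Pi D)|\le\varepsilon\operatorname{vol}D$ for all $D$ once $\Pi'$ is close enough to $\Pi$.
- **(V2)** If $|D\xi|\le\kappa|D'\xi|$ for all $\xi$, then $\operatorname{vol}D\le\kappa^k\operatorname{vol}D'$.

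We also use the area formula and Sobolev embedding [4], and the Brouwer degree [5]. In particular, for a Lipschitz mapping with nonnegative Jacobian, the degree at almost every admissible value is the number of preimages.

Put $s=d+n$, write $z=(w,x)\in\mathbb R^s$, and let $A$ be the projection $(w,x)\mapsto x$. Throughout, $\bar z=(\bar w,\bar x)\in Z$ satisfies:

**(A)** *$Z$ is prox-regular at $\bar z$, and no nonzero $\eta\in N_Z(\bar z)$ has $A\eta=0$.*

Prox-regularity means that, for some $\rho$, we have $\langle\eta,z'-z\rangle\le\rho|\eta||z'-z|^2$ whenever $z,z'\in Z$ are near $\bar z$ and $\eta\in N_Z(z)$. By [17, Theorem 1.3], the nearest point mapping $P$ onto $Z$ is then single-valued and Lipschitz near $\bar z$. Moreover, for $(z,\eta)$ near $(\bar z,0)$, we have $\eta\in N_Z(z)$ if and only if $P(z+\eta)=z$. The set $Z$ is also Clarke regular near $\bar z$, so $t^{-1}(Z-z)$ converges as $t\searrow0$ to the convex cone $T_Z(z)$, whose polar is $N_Z(z)$ [22, Chapter 6].

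Since $N_Z$ has closed graph, (A) gives a constant $\kappa_0$ such that, for $z=(w,x)\in Z$ near $\bar z$,

$$|\eta|\le\kappa_0|A\eta|\ \text{ for all }\eta\in N_Z(z),\qquad N_{X(w)}(x)=AN_Z(z). \tag{6}$$

The second relation follows from the first by the rule for partial subgradients [22, Corollary 10.11]. The first also gives $X(\cdot)$ the Aubin property at $w$ for $x$, by Mordukhovich's criterion [22, Theorem 9.40].

The set to be understood, and its natural parameterization, are

$$M=\{(w,x,v):v\in N_{X(w)}(x)\},\qquad \Psi(\zeta)=\big(P(\zeta),\,A(\zeta-P(\zeta))\big). \tag{7}$$

Let $\bar q=(\bar z,0)$. Unlike Minty's parameterization, $\Psi$ need not be one-to-one.

**Proposition 2.2.** *There are an open ball $W_0$ centered at $\bar q$ and a bounded open neighborhood $\Omega_0$ of $\bar z$ such that:*

(a) *$\Psi:\Omega_0\to W_0$ is Lipschitz and proper, has image $M\cap W_0$ and convex fibers, and satisfies $|\zeta-\bar z|\le(1+\kappa_0)|\Psi(\zeta)-\bar q|$;*

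(b) *if an open set $W\subseteq W_0$ meets $M$, then $\operatorname{vol}\nabla\Psi>0$ on a subset of $\Psi^{-1}(W)$ of positive measure.*

**Proof.** By (6), the estimate in (a) holds on a small open ball $U$ around $\bar z$. For $W_0$ small, the set $\Omega_0=U\cap\Psi^{-1}(W_0)$ therefore has its closure in $U$, which gives properness. Again by (6), the image is $M\cap W_0$, and the fiber over $(z,v)$ is the convex set $z+\{\eta\in N_Z(z):A\eta=v\}$.

For (b), take $(w,x,v)\in M\cap W$, and write $v=A\eta$ with $\eta\in N_Z(w,x)$. Since $(w,x)$ is the only point of $Z$ nearest to $(w,x)+\eta$, the point $x$ is the only point of $X(w)$ nearest to $x+v$.

For $(w',a')$ near $(w,x+v)$, let $x'$ be a point of $X(w')$ nearest to $a'$. The Aubin property and the uniqueness just noted give $x'\to x$ as $(w',a')\to(w,x+v)$. Hence $(w',x',a'-x')\in M\cap W$ for all $(w',a')$ close enough to $(w,x+v)$.

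Thus the image of $M\cap W$ under $(w,x,v)\mapsto(w,x+v)$ has interior in $\mathbb R^s$. It follows that $M\cap W$ has positive $s$-dimensional Hausdorff measure, and the area formula yields (b). □

In particular, $M$ can be a Lipschitz manifold near $\bar q$ only with dimension $s$. From now on, preimages under $\Psi$ are taken in $\Omega_0$. For a linear mapping $\Pi:\mathbb R^{s+n}\to\mathbb R^s$ we study the *orientation inequality*

$$\det\big(\Pi\nabla\Psi(\zeta)\big)\ \ge\ \operatorname{vol}\nabla\Psi(\zeta). \tag{8}$$

It is a relative of Robinson's coherent orientation [20], except that both sides may vanish on large sets.

The next proof uses the idea, familiar from the theory of currents, that weighted counting functions of a projection have controlled derivatives; compare [1] and [23, Proposition 3.1].

**Proposition 2.3.** *Let $W$ be an open ball centered at $\hat q\in M$, with closure in $W_0$. Suppose (8) holds almost everywhere on $\Omega=\Psi^{-1}(W)$.*

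(a) *A compact subset of $M\cap W$ contains only finitely many points with any given image under $\Pi$.*

(b) *If $\Pi\hat q\notin\Pi(M\cap\operatorname{bdry}W)$ and $\deg(\Pi\Psi,\Omega,\Pi\hat q)=1$, then $M$ is locally a Lipschitz manifold of dimension $s$ around $\hat q$.*

**Proof.** Let $\Theta=\Pi\Psi$. For continuous $\chi$ with compact support in $W$, define

$$\sigma_\chi(p)=\sum_{\zeta\in\Omega,\ \Theta(\zeta)=p}\chi(\Psi(\zeta)).$$

By the area formula, the sum is finite for almost every $p$. It defines an integrable function with compact support, and

$$\int\varphi\,\sigma_\chi=\int_\Omega\varphi(\Theta)\,\chi(\Psi)\det\nabla\Theta$$

for all bounded Borel functions $\varphi$.

Take $\chi\in\mathcal C^1_c(W)$ and $\varphi\in\mathcal C_c^\infty(\mathbb R^s)$. The function $\varphi(\Theta)\chi(\Psi)$ is Lipschitz with compact support in $\Omega$. If it replaces the $i$th component of $\Theta$, the resulting Jacobian determinant therefore has integral zero. Expanding that determinant gives

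$$\int_\Omega\partial_i\varphi(\Theta)\,\chi(\Psi)\det\nabla\Theta=-\int_\Omega\varphi(\Theta)\det(\Pi^i\nabla\Psi),$$

where $\Pi^i$ is $\Pi$ with its $i$th row replaced by $\nabla\chi(\Psi)$. By (V1) and (8),

$$|\det(\Pi^i\nabla\Psi)|\le\beta\,|\nabla\chi(\Psi)|\det\nabla\Theta,$$

with $\beta$ depending only on $\Pi$. Consequently $\sigma_\chi$ has weak derivatives, and

$$|\partial_i\sigma_\chi|\le\beta\,\sigma_{|\nabla\chi|}. \tag{9}$$

Suppose $\sigma_\chi\in L^r$ for all $\chi\in\mathcal C_c(W)$, as is true for $r=1$. Then (9) gives $\sigma_\chi\in W^{1,r}$ for all $\chi\in\mathcal C^1_c(W)$. Every function in $\mathcal C_c(W)$ is dominated in absolute value by one in $\mathcal C^1_c(W)$, so Sobolev embedding improves the exponent for all $\chi\in\mathcal C_c(W)$. After finitely many steps, all the $\sigma_\chi$ are essentially bounded. By (9), each $\sigma_\chi$ with $\chi\in\mathcal C_c^1(W)$ then agrees almost everywhere with a Lipschitz function $\tilde\sigma_\chi$.

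By Proposition 2.2(b), (8) and the area formula, $\Pi$ maps each nonempty relatively open subset of $M\cap W$ onto a set of positive measure. Hence

$$\text{for each null set } E\subseteq\mathbb R^s,\ \text{ the set }\{q\in M\cap W:\Pi q\notin E\}\text{ is dense in }M\cap W. \tag{10}$$

For (a), choose a nonnegative $\chi\in\mathcal C^1_c(W)$ equal to 1 near the compact set. Let $q_1,\dots,q_k$ be distinct points of that set with image $p$. Choose nonnegative $\chi_j\in\mathcal C^1_c(W)$, equal to 1 near $q_j$, with $\sum_j\chi_j\le\chi$. By (10) and continuity, $\tilde\sigma_{\chi_j}(p)\ge1$ for each $j$. Therefore $k\le\tilde\sigma_\chi(p)$.

For (b), choose an open ball $O$ around $\Pi\hat q$ whose closure misses $\Pi(M\cap\operatorname{bdry}W)$. The degree is 1 throughout $O$, so almost every $p\in O$ has exactly one preimage in $\Omega$. The set $M\cap W\cap\Pi^{-1}(\operatorname{cl}O)$ is compact. Take $\chi\in\mathcal C^1_c(W)$ equal to 1 on it, let $\chi_j$ be $\chi$ times the $j$th coordinate function, and put

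$$h=(\tilde\sigma_{\chi_1},\dots,\tilde\sigma_{\chi_{s+n}}).$$

Then $h$ is Lipschitz, and for almost every $p\in O$ the point $h(p)$ is the only point of $M\cap W$ with image $p$. By continuity and compactness, $h(p)\in M\cap W$ and $\Pi h(p)=p$ for every $p\in O$. By (10), $q=h(\Pi q)$ for every $q\in M\cap W\cap\Pi^{-1}(O)$.

Complete $\Pi$ to a linear isomorphism $\Phi=(\Pi,\Pi')$. It carries $M\cap W\cap\Pi^{-1}(O)$ onto the graph of $\Pi'h$ over $O$. □

**Theorem 2.4.** *Under (A), the following are equivalent for $\hat q\in M\cap W_0$:*

(a) *$M$ is locally a Lipschitz manifold of dimension $s$ around $\hat q$;*

(b) *(5) holds for some linear mapping $\Pi:\mathbb R^{s+n}\to\mathbb R^s$;*

(c) *some $W$ and $\Pi$ satisfy all the hypotheses of Proposition 2.3(b).*

**Proof.** Only (b)⇒(c) remains. Take a ball $W'$ centered at $\hat q$, with closure in $W_0$, such that (5) holds on $M\cap\operatorname{cl}W'$. Put $\Omega'=\Psi^{-1}(W')$ and $\Theta=\Pi\Psi$. Then $\deg(\Theta,\Omega',\cdot)$ has a constant value $\delta$ on a ball $O$ around $\Pi\hat q$. Choose a concentric ball $W\subseteq W'$ with $\Pi W\subseteq O$, and put $\Omega=\Psi^{-1}(W)$.

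By (5), the fibers of $\Theta$ in $\Omega'$ are fibers of $\Psi$, so they are convex. A point that is isolated in its fiber is thus the whole fiber. Therefore

$$\text{if }\zeta\in\Omega\text{ is isolated in }\Theta^{-1}(\Theta(\zeta)),\text{ the local degree of }\Theta\text{ at }\zeta\text{ is }\delta. \tag{11}$$

Wherever $\nabla\Psi$ exists, (5) gives $|\nabla\Psi\,\xi|\le\kappa|\nabla\Theta\,\xi|$ for all $\xi$, and so $\operatorname{vol}\nabla\Psi\le\kappa^s|\det\nabla\Theta|$. At points of $\Omega$ where $\operatorname{vol}\nabla\Psi>0$, (11) shows that $\operatorname{sign}\det\nabla\Theta=\delta$. Such points exist by Proposition 2.2(b), so $\delta=\pm1$.

Multiply $\Pi$ by $\kappa$, and change the sign of one row if necessary. Then $\delta=1$, and (8) holds almost everywhere on $\Omega$. By excision, $\deg(\Theta,\Omega,\Pi\hat q)=1$. □

**Definition 2.5.** *The set $Z$ is uniformly oriented at $\bar z$ if, for some linear mapping $\Pi$, inequality (8) holds for almost every $\zeta$ near $\bar z$.*

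A nonnegative Jacobian does not generally force the degree to be 1, as complex squaring shows. At $\bar q$, however, the degree condition can be dropped. In Steps 3 and 4 below, we show by descent on the dimension of normal cones that a relative interior point has a single preimage. This plan comes from the index theorem of Ma and Sun [12]. Their theorem assumes an open, discrete mapping and does not apply here, since $\Psi$ may collapse whole segments.

**Theorem 2.6.** *Under (A), the set $M$ is locally a Lipschitz manifold of dimension $s$ around $(\bar z,0)$ if and only if $Z$ is uniformly oriented at $\bar z$. In that case it is such a manifold around $(\bar z,v)$ for every $v\in N_{X(\bar w)}(\bar x)$.*

**Proof.** Necessity is contained in Theorem 2.4. The last assertion holds because the manifold property passes to nearby points and $M$ is invariant under $(z,v)\mapsto(z,tv)$ for $t>0$.

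For sufficiency, write $\Pi(z,v)=Qz+Q'v$. By (V1) we can perturb and rescale $\Pi$ so that $Q$ is invertible. Put $R=Q^{-1}Q'A$.

For a closed convex cone $C\subseteq\mathbb R^s$, with polar $C^*$ and projection $P_C$, define $\Psi_C$ as in (7) with $P_C$ in place of $P$, and let

$$\Theta_C=\Pi\Psi_C=Q\big(P_C+R(I-P_C)\big).$$

Let $\mathcal F$ be the family of those $C$ for which $C^*\cap\ker A=\{0\}$ and $\Psi_C$ satisfies (8) almost everywhere. Propositions 2.2 and 2.3 apply to each $C\in\mathcal F$ at the origin.

*Step 1: The cone $T=T_Z(\bar z)$ belongs to $\mathcal F$, and so does $T_C(a)$ whenever $a\in C\in\mathcal F$.*

The mapping $\xi\mapsto t^{-1}[P(\bar z+t\xi)-\bar z]$ is the projection onto $t^{-1}(Z-\bar z)$. These sets converge to the convex set $T$, so the projections converge to $P_T$. Hence $t^{-1}[\Psi(\bar z+t\,\cdot)-\bar q]\to\Psi_T$ uniformly on bounded sets, with a common Lipschitz constant.

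Under such convergence, the minors of the derivatives converge weak\* in $L^\infty$ on bounded sets [3, Theorem 8.20]. By (V1), inequality (8) says that the vector of $s\times s$ minors lies in a fixed closed convex cone, so it passes to the limit. Also $T^*\cap\ker A=\{0\}$ by (A). The same argument applies to $C$ at $a$, since $T_C(a)^*=C^*\cap a^\perp$.

*Step 2: For $C\in\mathcal F$, the mapping $\Theta_C$ vanishes only at $0$, has positive degree, and*

$$C+RC^*=\mathbb R^s. \tag{12}$$

If $\Theta_C(\xi)=0$, then $\Pi$ annihilates all the points $\Psi_C(t\xi)=t\Psi_C(\xi)$, $t\ge0$. Proposition 2.3(a) forces $\Psi_C(\xi)=0$. Hence $\xi\in C^*\cap\ker A$, so $\xi=0$.

By homogeneity, $|\Theta_C(\xi)|\ge\alpha|\xi|$ for some $\alpha>0$. Thus $\Theta_C$ is proper and has a global degree, equal to the number of preimages of almost every point. By Proposition 2.2(b) and (8), the range of $\Theta_C$ has positive measure, so this degree is positive. Therefore $\Theta_C$ is onto, which gives (12).

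*Step 3: If $C\in\mathcal F$, $\eta\in C^*$ and $R\eta\in\operatorname{ri}C$, then $\eta=0$.*

When $C$ is a subspace, this follows from (12) by counting dimensions. For the other cones we use induction on $\dim C^*$. Let $V=\operatorname{span}C^*$, and consider the convex set

$$\Gamma=\{\eta\in V:R\eta\in\operatorname{ri}C\}.$$

Since $C$ is not a subspace, $0\notin\Gamma$. We must show that $\Gamma\cap C^*=\emptyset$.

Suppose first that $\eta\in\Gamma$ is on the relative boundary of $C^*$. A supporting hyperplane gives $a\in C$ with $\langle a,\eta\rangle=0$ and $a\notin V^\perp$. The cone $C'=T_C(a)$ belongs to $\mathcal F$, and its polar contains $\eta$ and has smaller dimension than $C^*$. Since $C\subseteq C'\subseteq\operatorname{span}C$, we have $R\eta\in\operatorname{ri}C'$. Induction gives $\eta=0$, which is impossible.

Now suppose $\eta_0\in\Gamma\cap C^*$. The convex set $\Gamma$ misses the relative boundary of $C^*$, so it must lie in $\operatorname{ri}C^*$. By (12), write $-2R\eta_0=a+R\eta_1$ with $a\in C$ and $\eta_1\in C^*$. Then $\eta_2=-\eta_0-\eta_1$ satisfies

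$$R\eta_2=R\eta_0+a\in\operatorname{ri}C.$$

Thus $\eta_2\in\Gamma\subseteq\operatorname{ri}C^*$, while $-\eta_2\in C^*$. This gives $0\in\operatorname{ri}C^*$ and makes $C$ a subspace, a contradiction.

*Step 4: The degree of $\Theta_T$ is 1.*

Fix $\xi_0\in\operatorname{ri}T$ and suppose $\Theta_T(\xi)=Q\xi_0$. Put $a=P_T(\xi)$ and $\eta=\xi-a$. Then $\eta\in T_T(a)^*$ and $R\eta=\xi_0-a\in\operatorname{ri}T_T(a)$. Step 3 gives $\eta=0$, and so $\xi=\xi_0$.

Near $\xi_0$, the mapping $\Theta_T$ agrees with $\Theta_C$ for the subspace $C=\operatorname{span}T=T_T(\xi_0)\in\mathcal F$. That mapping is linear and onto. The degree of $\Theta_T$ is therefore $\pm1$, and by Step 2 it is 1.

Finally, Step 1 gives

$$\Pi\Psi(\bar z+\xi)=\Pi\bar q+\Theta_T(\xi)+o(|\xi|),$$

while $|\Theta_T(\xi)|\ge\alpha|\xi|$. Hence $\bar z$ is an isolated solution of $\Pi\Psi(\zeta)=\Pi\bar q$, with local degree 1. By the estimate in Proposition 2.2(a), Proposition 2.3(b) applies to every sufficiently small ball around $\bar q$. □

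We return to the multifunction (3). A point $(\bar u,v,\bar w;\bar x,y)$ of its graph will be said to *lie over* $(\bar u,\bar z)$. Its *residual* is the normal vector $v-\nabla_xf_0(\bar z)-\nabla_xF(\bar z)^\top y$. When $F(\bar z)+\bar u\in K$, a point with zero residual exists: take $y=0$ and $v=\nabla_xf_0(\bar z)$.

**Theorem 2.7.** *Assume (A), let $K$ be any closed convex cone, and let $F(\bar z)+\bar u\in K$. The following are equivalent:*

(a) *$\operatorname{gph}S_{\rm KKT}$ is locally a Lipschitz manifold of dimension $m+n+d$ around each of its points over $(\bar u,\bar z)$;*

(b) *it is such a manifold around one point over $(\bar u,\bar z)$ with zero residual;*

(c) *$Z$ is uniformly oriented at $\bar z$.*

**Proof.** The $\mathcal C^1$ diffeomorphism

$$(u,v,w;x,y)\mapsto\big(w,\,x,\,v-\nabla_xf_0(w,x)-\nabla_xF(w,x)^\top y;\ F(w,x)+u,\,y\big) \tag{13}$$

carries $\operatorname{gph}S_{\rm KKT}$ onto $M\times\operatorname{gph}N_K$. The second factor is a Lipschitz manifold of dimension $m$, parameterized by $\xi\mapsto(P_K(\xi),\xi-P_K(\xi))$ [13]. Hence (c)⇒(a) by Theorem 2.6, and (a)⇒(b) is trivial.

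Under (b), estimate (5) holds on $M\times\operatorname{gph}N_K$ near some point $(\bar q,\bar r)$, for a linear mapping $(q,r)\mapsto\Pi_1q+\Pi_2r$ into $\mathbb R^{s+m}$. By Rademacher's theorem, we can choose $r\in\operatorname{gph}N_K$ close to $\bar r$ that is the image of a point where the parameterization is differentiable. The range $Y$ of the derivative has dimension $m$, and $\operatorname{dist}(r+e,\operatorname{gph}N_K)=o(|e|)$ for $e\in Y$. Consequently, for some $\kappa'$,

$$|q-q'|+|e|\le\kappa'\,|\Pi_1(q-q')+\Pi_2e|$$

for all $q,q'\in M$ near $\bar q$ and all small $e\in Y$.

In particular, $\Pi_2$ is injective on $Y$. Let $\Pi$ be $\Pi_1$ followed by orthogonal projection onto the $s$-dimensional space $(\Pi_2Y)^\perp$. Then $\Pi(q-q')=\Pi_1(q-q')+\Pi_2e$ for some $e\in Y$ with $|e|=O(|q-q'|)$. Thus (5) holds for $M$ at $\bar q$, and Theorems 2.4 and 2.6 give (c). □

## 3. B-DIFFERENTIABILITY AND CONSTRAINT GRADIENTS

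**Definition 3.1** ([10]). *A Lipschitz manifold is B-differentiable around $\hat q$ if the mapping $H$ in Definition 2.1 can be chosen to have one-sided directional derivatives at every point and in every direction.*

Call a set $M$ *derivable* at $q$ if the inner and outer limits of $t^{-1}(M-q)$ as $t\searrow0$ coincide. For a graph this is proto-differentiability. By [10, Theorem 3.6], a Lipschitz manifold is B-differentiable around $\hat q$ exactly when it is derivable at all its points near $\hat q$. By a *tangent* we mean an element of the outer limit.

A set is fully amenable at a point exactly when it is given locally by finitely many $\mathcal C^2$ constraints satisfying the Mangasarian-Fromovitz condition [10, Proposition 3.10]. Full amenability of $Z$ together with (A) therefore amounts to the following assumption, which is in force in this section.

**(A′)** *Near $\bar z$, the set $Z$ is given by finitely many $\mathcal C^2$ constraints $g_i(z)\le0$ or $g_i(z)=0$, which satisfy the Mangasarian-Fromovitz condition with respect to $x$ at $\bar z$.*

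Write the constraints as $g(z)\in K_0$, with $K_0$ a polyhedral cone. For $z\in Z$ near $\bar z$, the normals to $Z$ are the vectors $\eta=\nabla g(z)^\top\lambda$ with $\lambda\in N_{K_0}(g(z))$, and $|\lambda|$ is bounded by a constant times $|\eta|$. By Poliquin's theorem [15] (see [10, Theorem 3.7]), $\operatorname{gph}N_Z$ is derivable at all such pairs $(z,\eta)$. The Lipschitz mappings $P$ and $\Psi$ are therefore B-differentiable near $\bar z$.

The derivability assertion in the next proposition is due to Levy and Rockafellar [11]. We include the proof because we need the accompanying estimate.

**Proposition 3.2.** *There is a constant $\gamma$ such that the following holds for $z\in Z$ near $\bar z$, with $L=I$ or $L=A$. Let $(a,\omega)$ be tangent to $\operatorname{gph}(LN_Z)$ at $(z,v)$. Then there are $\eta\in N_Z(z)$ and a tangent $(a,b)$ to $\operatorname{gph}N_Z$ at $(z,\eta)$ such that $L\eta=v$, $Lb=\omega$, and*

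$$a\in T_Z(z),\qquad\langle\eta,a\rangle=0,\qquad\operatorname{dist}\big(b,\,N_Z(z)+\mathbb R\eta\big)\le\gamma|\eta||a|. \tag{14}$$

*In particular, $M$ is derivable at all its points $(z,v)$ with $z$ near $\bar z$.*

**Proof.** Take $t_k\searrow0$, $z_k\in Z$ and $\lambda_k\in N_{K_0}(g(z_k))$ with

$$(z_k-z)/t_k\to a,\qquad\big(L\nabla g(z_k)^\top\lambda_k-v\big)/t_k\to\omega.$$

The $\lambda_k$ are bounded, by (6). Along a subsequence, $N_{K_0}(g(z_k))$ is a fixed polyhedral cone $\Lambda\subseteq N_{K_0}(g(z))$, and $\lambda_k\to\lambda\in\Lambda$. Put $\eta=\nabla g(z)^\top\lambda$ and $H_\lambda=\sum_i\lambda_i\nabla^2g_i(z)$. Then $L\eta=v$, and

$$L\nabla g(z)^\top(\lambda_k-\lambda)/t_k\to\omega-LH_\lambda a.$$

Linear images of polyhedral cones are closed, so the limit equals $L\nabla g(z)^\top\mu$ for some $\mu\in\Lambda-\mathbb R_+\lambda$.

For large $k$ we have $\lambda+t_k\mu\in\Lambda$, so $\nabla g(z_k)^\top(\lambda+t_k\mu)\in N_Z(z_k)$. Taking difference quotients shows that $(a,b)$ is tangent to $\operatorname{gph}N_Z$ at $(z,\eta)$, where

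$$b=H_\lambda a+\nabla g(z)^\top\mu.$$

Clearly $Lb=\omega$. Relations (14) follow from $\langle\lambda,g(z_k)\rangle=\langle\lambda,g(z)\rangle=0$ and a bound $\|H_\lambda\|\le\gamma|\eta|$.

By Poliquin's theorem, $(a,b)$ belongs to the inner limit for $\operatorname{gph}N_Z$. Taking $L=A$, we conclude that $(a,\omega)$ belongs to the inner limit for $M$. □

Uniform orientation involves $\nabla P$, and hence the curvature of $Z$. The next result shows that under (A′) only first derivatives of the constraints matter.

**Theorem 3.3.** *Under (A′), the set $Z$ is uniformly oriented at $\bar z$ if and only if condition (4) holds.*

**Proof.** For $z\in Z$ near $\bar z$, let $V_z=\operatorname{span}N_Z(z)$, which is the span of the active gradients. Let $E_z$ be the orthogonal projection onto $V_z^\perp$, and define

$$D_z\xi=\big(E_z\xi,\ A(I-E_z)\xi\big),\qquad\Pi_B(z,v)=z+Bv.$$

Then $\operatorname{vol}D_z=\operatorname{vol}\nabla_xg_J(z)/\operatorname{vol}\nabla g_J(z)$. The matrix $\Pi_BD_z$ is block triangular relative to $V_z^\perp\oplus V_z$, and its determinant is the determinant in (4) divided by $(\operatorname{vol}\nabla g_J(z))^2$. Thus (4) says that

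$$\epsilon\det(\Pi_BD_z)\ge c\operatorname{vol}D_z\quad\text{for all }z\in Z\text{ near }\bar z. \tag{15}$$

We make two observations about a point $\zeta$ near $\bar z$, with $z=P(\zeta)$ and $\eta=\zeta-z$.

First, *if $P$ is differentiable at $\zeta$, then $\eta\in\operatorname{ri}N_Z(z)$.* Indeed, $P(\zeta+t\eta')=z$ for $\eta'\in N_Z(z)$ and small $t>0$, so $\nabla P(\zeta)$ vanishes on $V_z$. Hence $(0,b)$ is tangent to $\operatorname{gph}N_Z$ at $(z,\eta)$ for every $b\in V_z$. By (14), the polyhedral cone $N_Z(z)+\mathbb R\eta$ is all of $V_z$, which proves the claim.

Second, *if $\eta\in\operatorname{ri}N_Z(z)$ and $\gamma|\eta|\le\frac12$, then*

$$|\Psi'(\zeta;\xi)-D_z\xi|\le4\gamma|\eta|\,|D_z\xi|\quad\text{for all }\xi. \tag{16}$$

To see this, apply (14) to $a=P'(\zeta;\xi)$ and $b=\xi-a$. Because $\eta$ is in the relative interior, $a\in V_z^\perp$. Therefore $|E_z\xi-a|=|E_zb|\le\gamma|\eta||a|$, which yields $|a-E_z\xi|\le2\gamma|\eta||E_z\xi|$. Estimate (16) follows, since

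$$\Psi'(\zeta;\xi)-D_z\xi=\big(a-E_z\xi,\ -A(a-E_z\xi)\big).$$

Assume (15). At each point of differentiability $\zeta$ near $\bar z$, the two observations give $\nabla\Psi(\zeta)=(I+\Delta)D_z$ for a matrix $\Delta$ with $\|\Delta\|\le4\gamma|\eta|$. By (V1) and (V2), for $\zeta$ close enough to $\bar z$,

$$\epsilon\det\big(\Pi_B\nabla\Psi(\zeta)\big)\ge\tfrac c2\operatorname{vol}D_z\ge c\,2^{-s-1}\operatorname{vol}\nabla\Psi(\zeta).$$

Rescaling $\Pi_B$ and multiplying one row by $\epsilon$ gives (8).

Conversely, assume uniform orientation. By Theorem 2.6 and the proof of Theorem 2.4, there is a $\Pi$ satisfying (5) at $\bar q$, and (11) with $\delta=1$. Fix $z\in Z$ near $\bar z$, and take $\zeta=z+\eta$ with $\eta\in\operatorname{ri}N_Z(z)$ small. From (5) we get $|\Psi'(\zeta;\xi)|\le\kappa|\Pi\Psi'(\zeta;\xi)|$. Letting $\eta\to0$ and using (16), we obtain

$$|D_z\xi|\le\kappa|\Pi D_z\xi|\quad\text{for all }\xi.$$

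Hence $|\det(\Pi D_z)|\ge\kappa^{-s}\operatorname{vol}D_z$.

If $D_z$ is injective and $\eta$ is small, (16) now gives $|\Pi\Psi'(\zeta;\xi)-\Pi D_z\xi|\le\frac12|\Pi D_z\xi|$. Then $\zeta$ is isolated in its fiber under $\Pi\Psi$, with local degree $\operatorname{sign}\det(\Pi D_z)$. By (11), this sign is $+1$. If $D_z$ is not injective, the determinant and the volume both vanish. In all cases,

$$\det(\Pi D_z)\ge\kappa^{-s}\operatorname{vol}D_z.$$

By (V1), at the cost of halving the constant, we may assume $\Pi(z,v)=Qz+Q'v$ with $Q$ invertible. Then (15) holds with $B=Q^{-1}Q'$ and $\epsilon=\operatorname{sign}\det Q$. □

We can now prove the main result.

**Theorem 3.4.** *Assume (A′), and let $K$ be fully amenable at the point $F(\bar z)+\bar u\in K$. The following are equivalent:*

(a) *$\operatorname{gph}S_{\rm KKT}$ is locally a B-differentiable Lipschitz manifold of dimension $m+n+d$ around each of its points over $(\bar u,\bar z)$;*

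(b) *it is locally a Lipschitz manifold of that dimension around one point over $(\bar u,\bar z)$ with zero residual;*

(c) *condition (4) holds.*

**Proof.** The implication (a)⇒(b) is trivial, and (b)⇒(c) combines Theorems 2.7 and 3.3.

Under (c), Theorems 3.3 and 2.6 show that $M$ is locally a Lipschitz manifold around each of its points $(\bar z,v)$. It is B-differentiable by Proposition 3.2. Full amenability of $K$ makes $\operatorname{gph}N_K$ a B-differentiable Lipschitz manifold around the relevant points [10, Corollary 3.9]. Taking the product and using (13) gives (a). □

The same proof works for any closed convex cone $K$ whose projection is B-differentiable.

**Corollary 3.5.** *In the setting of Theorem 3.4, statement (a) holds in each of the following cases:*

(i) *the $g_i$ do not depend on $w$;*

(ii) *every subfamily of the gradients $\nabla_xg_i$ of the constraints active at $\bar z$ has constant rank near $\bar z$.*

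**Proof.** Take $B=A^\top$ and $\epsilon=1$. The left side of (4) is then $(\operatorname{vol}\nabla_xg_J(z))^2$. In case (i), the two volumes in (4) are equal. In case (ii), $\operatorname{vol}\nabla_xg_J$ is either identically zero or bounded away from zero near $\bar z$. □

Case (i) is Theorem 3.12 of [10], and case (ii) is the situation accessible through [18]. Example 4.3 shows that (4) covers more than both.

## 4. SUPPRESSION OF MULTIPLIERS

For a fixed closed set $X$, let $C(w)=\{x\in X:F(w,x)\in K\}$. The mapping about which the question in [10] was raised is

$$S:(v,w)\mapsto\big\{x:\ v-\nabla_xf_0(w,x)\in\nabla_xF(w,x)^\top N_K(F(w,x))+N_X(x)\big\}.$$

**Corollary 4.1.** *Let $\bar x\in C(\bar w)$, and let $X$ and $K$ be fully amenable at $\bar x$ and $F(\bar z)$, respectively. Assume that no nonzero $y\in N_K(F(\bar z))$ has $-\nabla_xF(\bar z)^\top y\in N_X(\bar x)$. Let the $g_i$ be the constraints representing $X$, together with those representing $K$ composed with $F$.*

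*Then $\operatorname{gph}S$ is locally a Lipschitz manifold of dimension $n+d$ around all its points $(v,\bar w;\bar x)$ if and only if (4) holds. In that case the manifold is B-differentiable.*

**Proof.** The constraint qualification gives (A′) for $Z=\operatorname{gph}C$. Expressing normals through multipliers for the $g_i$ shows that, for $(w,x)$ near $\bar z$, the relation $x\in S(v,w)$ means $v-\nabla_xf_0(w,x)\in N_{C(w)}(x)$. Apply Theorem 3.4 with all the constraints placed in the moving set. □

When the canonical perturbations are kept and only the multipliers are suppressed, the criterion simplifies.

**Corollary 4.2.** *Consider constraints $f_i(w,x)+u_i=0$ for $i\in I_0$ and $f_i(w,x)+u_i\le0$ for $i\notin I_0$. Suppose the Mangasarian-Fromovitz condition holds in $x$ at a feasible triple $(\bar u,\bar w,\bar x)$, with active set $\bar I\supseteq I_0$.*

*The graph of the stationary point mapping $(u,v,w)\mapsto x$ is locally a Lipschitz manifold of dimension $m+n+d$ around all its points $(\bar u,v,\bar w;\bar x)$ if and only if there are fixed vectors $b_i\in\mathbb R^n$ such that*

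$$\det\big[\langle b_i,\nabla_xf_j(w,x)\rangle\big]_{i,j\in J}\ \ge\ \operatorname{vol}\nabla_xf_J(w,x)$$

*whenever $I_0\subseteq J\subseteq\bar I$ and $(w,x)$ is near $(\bar w,\bar x)$. In that case the manifold is B-differentiable.*

**Proof.** Treat $(u,w)$ as the parameter, put $g_i=f_i+u_i$, and apply Corollary 4.1. The full gradients are linearly independent, so $J$ in (4) is the active set, and $\operatorname{vol}\nabla g_J$ is bounded above and away from zero. For each $(w,x)$ near $(\bar w,\bar x)$, every set $J$ between $I_0$ and $\bar I$ is the active set for some $u$ near $\bar u$.

By (V1), replacing the vectors $B^\top\nabla g_i$ by their values $b_i$ at the reference point affects only the constant $c$. By independence, every family $b_i$ arises from some $B$. The constant can be absorbed by scaling the $b_i$. If $I_0=\emptyset$, the case $J=\emptyset$ forces $\epsilon=1$. Otherwise $\epsilon$ can be absorbed into one $b_i$ with $i\in I_0$. □

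**Example 4.3.** Let $\theta$ be a $\mathcal C^2$ function on $\mathbb R$ with $\theta(0)=\theta'(0)=0$, and let

$$C(w)=\{x\in\mathbb R^2:\ x_2\le0,\ \ x_2+\theta(x_1)\le w\},\qquad\bar w=0,\quad\bar x=0.$$

The Mangasarian-Fromovitz condition holds. We claim that *$\operatorname{gph}S$ is locally a Lipschitz manifold around all its points $(v,0;0)$ if and only if $\theta$ is monotone near $0$.*

The full gradients $(0,0,1)$ and $(-1,\theta'(x_1),1)$ are independent. Put $b_i(z)=B^\top\nabla g_i(z)$. Both constraints are active exactly at the points $z=(\theta(t),t,0)$, where (4) takes the form

$$-\epsilon\,\theta'(t)\det\big(b_1(z),b_2(z)\big)\ge c'|\theta'(t)|,\qquad c'>0.$$

By continuity of the determinant, this is impossible if $\theta'$ takes both signs arbitrarily near 0. If $\pm\theta'\ge0$ near 0, take $\epsilon=1$ and choose $B$ with $b_1(\bar z)=(0,1)$ and $b_2(\bar z)=(\pm1,1)$. Then this inequality holds, and so do the inequalities for $|J|\le1$. The claim follows from Corollary 4.1.

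*The case $\theta(t)=t^3$.* The graph is a B-differentiable Lipschitz manifold, although the constant rank condition fails. For small $w\ne0$, the normal cone to $C(w)$ at the corner $(w^{1/3},0)$ has interior. The projection of a suitable nearby point onto $C(w)$ therefore follows this corner as $w$ varies, at a rate that is unbounded as $w\to0$. So Minty's coordinates do not give a Lipschitz representation.

*The case $\theta(t)=t^2$.* Take $f_0(w,x)=\frac12|x|^2$. Then $S(v,w)$ is the projection of $v$ onto the convex set $C(w)$, so $S$ is single-valued and continuous. Nevertheless, no $\mathcal C^1$ change of coordinates turns its graph into the graph of a Lipschitz mapping around the origin. This answers the question in [10] in the negative.

In this second case the failure also occurs at every nonzero normal $(0,\tau)$, $\tau>0$. By scaling, it suffices to consider small $\tau$. Use the local coordinates

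$$\zeta=(t^2,t,0)+\lambda_1(0,0,1)+\lambda_2(-1,2t,1).$$

For small $t$ and small positive $\lambda_1,\lambda_2$, we have

$$\Psi(\zeta)=(t^2,\,t,\,0;\ 2t\lambda_2,\ \lambda_1+\lambda_2).$$

Let $D(t)$ be the matrix with columns $(2t,1,0,0,0)$, $(0,0,0,1,0)$ and $(0,0,0,0,1)$. The derivative of $\Psi$ in these coordinates is $D(t)$ times a square matrix of determinant $-2t$. Near $(t,\lambda_1,\lambda_2)=(0,\tau/2,\tau/2)$, inequality (8) would thus require

$$\pm\,t\det\big(\Pi D(t)\big)\ge|t|,$$

with a fixed sign, for almost all small $t$. Continuity at $t=0$ rules this out. By Theorem 2.4 and (13), $\operatorname{gph}S$ is not a Lipschitz manifold around the point with $v=(0,\tau)$, $w=0$ and $x=0$.
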